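# Dynamic Density Based Clustering with Aggregates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic DBSCAN algorithms report which points share a cluster. We ask whether they can also report *how large* that cluster is. The obstacle is that a non-core point may lie in several clusters and must be counted exactly once in each. We study the question for constant dimensionality $d$ and constant $MinPts$.

In the plane, we maintain the exact size of every DBSCAN cluster in $O(\log^4 n)$ amortized time per insertion or deletion. For $d\ge3$ and $MinPts\ge4$, the cost becomes polynomial, and a kissing number enters the exponent. Let $a$ be the smaller of $MinPts-2$ and the largest number of unit vectors that are pairwise more than $1+\rho$ apart. For all but finitely many $\rho\in(0,1)$, we maintain the cluster sizes of ρ-double-approximate DBSCAN in $\tilde O(n^{1-1/a})$ amortized time. For $d\le6$, we come arbitrarily close to this exponent for exact DBSCAN ($\rho=0$).

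No clustering with the sandwich guarantee admits a smaller exponent together with truly sublinear queries. This holds on a RAM under the $\mathrm{OuMv}_a$ hypothesis, and unconditionally for weighted sums in the semigroup model. In 3D with $\rho\le0.05$, the exponent climbs from $1/2$ at $MinPts=4$ to $11/12$ at $MinPts=14$, and stays there.

**CCS Concepts:** Theory of computation → Data structures and algorithms for data management

**Keywords:** DBSCAN; Dynamic Clustering; Aggregation; Lower Bounds

## 1. INTRODUCTION

DBSCAN [8] forms clusters by chaining nearby points in dense regions. One update to the data can therefore merge or split very large clusters. Gan and Tao [14] showed that this need not be expensive. They introduced the *cluster-group-by* (C-group-by) query, which groups a given set $Q$ of points by cluster. They supported updates in $\tilde O(1)$ amortized time and queries in $\tilde O(|Q|)$ time, where $\tilde O$ hides factors polylogarithmic in the dataset size $n$. Their result covers exact DBSCAN in 2D, and a relaxation called *ρ-double-approximate DBSCAN* in every fixed dimension.

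**Group-By with an Aggregate.** In a database, GROUP BY normally comes with an aggregate such as COUNT or SUM. A user who learns that two objects share a cluster will want to know whether it has ten members or a million. This suggests the following operation.

> A *C-group-by-sum* query groups $Q$ by cluster, and reports with each group the total weight of its *entire* cluster. With unit weights, this is the cluster size.

**Why Counting Is Different.** For disjoint clusters, it would suffice to keep subtree sums on a spanning forest. But DBSCAN clusters overlap. Suppose that two clusters share many non-core points, and that an insertion far from these points merges them. The new size is the sum of the old sizes minus the overlap, and the overlap is nowhere near the update. We show that the cost of tracking it is determined by two geometric facts: whether clusters can pass over one another, and how many clusters can touch one point.

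**Our Contributions.** Let $d$, $MinPts$ and $\rho\in[0,1)$ be constants. Let $\kappa_d(\rho)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise distances above $1+\rho$. Define
$$a=a(\rho)=\max\{1,\ \min\{MinPts-2,\ \kappa_d(\rho)\}\}.$$

- **Polylogarithmic Time in 2D.** For exact DBSCAN, we give a deterministic algorithm with $O(\log^4n)$ amortized update time and $O(|Q|\log n)$ query time.
- **Sublinear Time in Every Dimension.** For all but finitely many $\rho>0$, ρ-double-approximate DBSCAN admits $\tilde O(n^{1-1/a})$ amortized update time and $\tilde O(|Q|)$ query time. The same holds for exact and ρ-approximate DBSCAN, with an extra update cost for nearest neighbor search.
- **Matching Lower Bounds.** For $d\ge3$ and $MinPts\ge4$, the exponent $1-1/a$ cannot be lowered unless queries take nearly linear time. We prove this under the $\mathrm{OuMv}_a$ hypothesis [19], and without any hypothesis in the semigroup model. The bounds apply to *every* clustering with the sandwich guarantee, so further relaxation within that guarantee does not help.
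- **Two Ways Out.** For ρ-double-approximate DBSCAN with $\rho>0$, updates take $\tilde O(1)$ amortized time if sizes may be estimated by sampling, or if there are no deletions.

For example, take $d=3$, $MinPts=10$ and $\rho=0.001$, one of the experimental settings of [14]. Cluster membership costs $\tilde O(1)$ per update there, whereas the exponent for cluster size is $7/8$. Table 1 summarizes the results.

| method | update | query | remark | reference |
|---|---|---|---|---|
| exact, $d=2$ | $O(\log^4n)$ | $\tilde O(\lvert Q\rvert)$ | | Thm. 1 |
| ρ-double-approx. | $\tilde O(n^{1-1/a})$ | $\tilde O(\lvert Q\rvert)$ | all but finitely many $\rho>0$ | Thm. 2 |
| exact, ρ-approx., $d\ge3$ | $\tilde O(n^{1-1/a})+O(n^{1-\frac{2}{\lceil d/2\rceil+1}+\delta})$ | $\tilde O(\lvert Q\rvert)$ | $\tilde O(n^{1-1/a})$ additions | Thm. 2 |
| any sandwiched† | not both $O(n^{1-1/a-\delta})$ | and $O(n^{1-\delta})$ | under $\mathrm{OuMv}_a$ | Thm. 3 |
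| any sandwiched† | either $\tilde\Omega(n^{1-1/a})$ | or $\tilde\Omega(n)$ | semigroup model | Thm. 4 |
| ρ-double-approx. | $\tilde O(1)$ | $\tilde O(\lvert Q\rvert/\eta^2)$ | $\rho>0$, sizes within $1\pm\eta$ | Thm. 5 |
| ρ-double-approx. | $\tilde O(1)$ | $\tilde O(\lvert Q\rvert)$ | $\rho>0$, insertions only | Thm. 6 |

†for $d\ge3$ and $MinPts\ge4$. Update times are amortized, and $\delta>0$ is an arbitrary constant.

**Table 1: The cost of cluster aggregates**

Section 2 collects definitions and known tools. Section 3 states the problem and reviews earlier work. Section 4 develops a framework, which Section 5 turns into algorithms. Section 6 proves the lower bounds, Section 7 discusses the two ways out, and Section 8 concludes.

## 2. PRELIMINARIES

**DBSCAN and Its Relaxations.** Let $P\subset\mathbb R^d$ be a finite set. We scale the radius $\epsilon$ to 1 and write $k=MinPts$. A *ρ-double-approximate* clustering [14] is any outcome of the following three steps.

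1. Label each point *core* or *non-core*. A point must be core if at least $k$ points of $P$, itself included, lie within distance 1. It must be non-core if fewer than $k$ lie within distance $1+\rho$.
2. Choose a *core graph* on the core points. It must join all pairs within distance 1, and no pair farther apart than $1+\rho$. Each connected component starts a cluster.
3. Add non-core points to clusters. A point must join a cluster that has a core point within distance 1. It must not join one that has no core point within distance $1+\rho$.

The clustering is *ρ-approximate* [13] if Step 1 uses radius 1 exactly. Setting $\rho=0$ gives exact DBSCAN.

**Sandwich Guarantee.** Call a clustering *sandwiched* if every exact cluster of radius 1 is contained in one of its clusters, and each of its clusters is contained in an exact cluster of radius $1+\rho$. All the variants above are sandwiched [13, 14].

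**Kissing Numbers.** The value $\kappa_d(0)$ is the *strict kissing number*: the largest number of pairwise disjoint closed unit balls that touch a given one. We have $\kappa_3(\rho)=12$ for $\rho\le0.05$. The upper bound is from [23], and the lower bound comes from the icosahedron, whose edges are $1.0514\ldots$ times its circumradius. Also $\kappa_d(\rho)\ge2$ always, so $a\ge2$ exactly when $k\ge4$.

A subset of the closed unit *ball* with pairwise distances above $1+\rho$ also has at most $\kappa_d(\rho)$ points. Indeed, for two of its points $p,q$, the convex function $t\mapsto dist(tp,q)$ is at most 1 at $t=0$ and exceeds 1 at $t=1$. It is thus increasing for $t\ge1$, so the points can be pushed to the sphere one at a time.

Call $\rho\in(0,1)$ *regular* if $a(\rho')=a(\rho)$ for some $\rho'\in[0,\rho)$. Since $a(\cdot)$ is non-increasing with values in $\{1,\dots,k\}$, at most $k$ values are not regular. In 3D, all of $(0,0.05]$ is regular.

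**Known Structures.** We use the following results.

- A spanning forest of a dynamic graph can be maintained deterministically in $O(\log^2n)$ amortized time per edge update, with at most one cut and one link per update [18].
- Euler tour trees [15] support links, cuts, finding the tree of a vertex, and per-tree sums in $O(\log n)$ time. They list the flagged edges of a tree in $O(\log n)$ time each.
- Exact dynamic nearest neighbor search takes $O(\log^4n)$ deterministic amortized time per operation in 2D [3, Corollary 4.3]. For $d\ge3$, it takes $O(n^{1-2/(\lceil d/2\rceil+1)+\delta})$ amortized time for any $\delta>0$ [1].

## 3. PROBLEM DEFINITION AND STATE OF THE ART

**The Problem.** The set $P$ starts empty and undergoes insertions and deletions. Each point $p$ has a weight $w(p)$ from a commutative semigroup with constant-time addition. Given $Q\subseteq P$, a C-group-by-sum query returns $C\cap Q$ and $w(C)=\sum_{p\in C}w(p)$ for every cluster $C$ that meets $Q$. As in [14], all queries between two updates must refer to the same legal clustering.

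We let $n$ be the largest size that $P$ attains. By rebuilding whenever it doubles, we may assume that $n$ is known up to a factor of 2. Hidden constants depend on $d$, $k$ and $\rho$.

**Models for Lower Bounds.** In the $\mathrm{OuMv}_a$ problem, a set $M\subseteq[m]^a$ is preprocessed. Queries $U_1,\dots,U_a\subseteq[m]$ then arrive online, each asking whether $M$ meets $U_1\times\dots\times U_a$. The *$\mathrm{OuMv}_a$ hypothesis* of Jin and Xu [19, Hypothesis 1.4] says that, for all $\gamma,\delta>0$, no algorithm with polynomial preprocessing answers $m^\gamma$ queries in $O(m^{\gamma+a-\delta})$ total time. For $a=2$, it is equivalent to the OMv conjecture [17].

In the *semigroup model* [11], every inserted point supplies a new variable holding a formal symbol for its weight. A deterministic algorithm may create a variable as the sum of two existing ones, at unit cost. All other computation is free. Each reported weight must be a variable equal, as a formal sum, to $w(C)$.

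**Earlier Algorithms.** The dynamic DBSCAN algorithms of Ester et al. [7] and Gan and Tao [14], and the hashing-based variant of Shin et al. [24], maintain cluster membership. With [14], one obtains sizes by querying $Q=P$, in $\tilde O(n)$ time. Size queries are available for single-linkage clustering [5], where clusters are disjoint. We know of no earlier sublinear bound, and no lower bound, specific to the sizes of overlapping DBSCAN clusters. The hardness results of [13, 14] stem from deciding distances exactly, and vanish under double approximation. Ours hold on inputs where no distance is in doubt.

**Borrowed Ideas.** The grid and the witness pairs of Section 4.1 follow [14]. Planarization was used for unit disk connectivity in [20]. Tabulating information for pairs of subtrees goes back to Frederickson [10]. Our hierarchy of epochs is inspired by the logarithmic method [2] and its uses for spanning trees [6, 16], and we use the smaller-half argument of [9]. The new algorithmic ingredient is Lemma 2, which converts a static bound on how subtrees can overlap into a fully dynamic algorithm.

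## 4. THE OVERALL FRAMEWORK

Fix $\lambda\ge1$ and $\rho'\ge0$ with $\lambda^2(1+\rho')=1+\rho$, and put $\ell=\lambda(1+\rho')$. We first reduce the problem to one about a sparse graph, and then solve the graph problem.

### 4.1 The Skeleton

Partition space into grid cells of diameter 1. A *near neighbor query* of radius $r$ either returns a point within distance $\lambda r$, or correctly reports that none lies within distance $r$. We keep structures for such queries on $P$, and on the core points of each cell. Let $\tau$ be their amortized cost per operation.

For $\lambda=1$, we use exact nearest neighbor search. For constant $\lambda>1$, we bucket the points in a grid of diameter $(\lambda-1)r$ and inspect the $O(1)$ buckets that meet the query ball. This gives $\tau=O(\log n)$.

**Core Status.** To *evaluate* a point $p$, declare it core if its cell holds at least $k$ points. Otherwise, repeatedly query $P$ at $p$ with radius 1, temporarily deleting each point returned. If $k$ points are returned, $p$ is core. If a query fails earlier, $p$ is non-core, and we save the returned points as $list(p)$. This list includes $p$ and everything within distance 1 of $p$. It has at most $k-1$ points, all within distance $\lambda$.

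**Witness Pairs.** For two cells at distance at most 2, we may hold one *witness pair*: a core point from each, at distance at most $\lambda\ell=1+\rho$. We must hold one whenever the cells have such a pair at distance at most $\ell$.

**Contacts.** A *contact* is a weighted, non-empty set of core points. There are two kinds.

- Each cell with core points has one of them as its *representative*. The representative forms a singleton contact, weighted by the total weight of the cell's core points.
- For a non-core point $p$, let $b(p)$ be a maximal set of core points in $list(p)$ with pairwise distances above $\ell$. If non-empty, $b(p)$ is a contact of weight $w(p)$.

The *skeleton* $W$ consists of all points that appear in contacts or witness pairs. The graph $H$ joins the points of $W$ that are within distance $1+\rho$. For a set $X$ of vertices, let $cov(X)$ be the total weight of the contacts that meet $X$.

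**LEMMA 1.** *(i) Each contact has at most $a(\rho')$ points. Each cell has $O(1)$ points of $W$, and each of these lies in $O(1)$ contacts.*

*(ii) An update to $P$ changes $O(1)$ vertices, edges and contacts, which can be found in $O(\tau+\log n)$ amortized time.*

*(iii) The components of $H$ correspond to the clusters of a ρ-double-approximate clustering, which is ρ-approximate if $\lambda=1$. A core point belongs to the cluster of its cell's representative. A non-core point $p$ belongs to the clusters whose components meet $b(p)$. Consequently, the cluster of a component $X$ has weight $cov(X)$.*

The proof is in the appendix.

### 4.2 The Coverage Structure

Consider a forest $F$ on $N$ fixed vertices, with at most $N$ contacts of constant size. Initially there are no edges and no contacts. We wish to support *Link*$(u,v)$, *Cut*$(u,v)$, the insertion and removal of a contact, and *Probe*$(v)$, which returns $cov(X)$ for the tree $X$ containing $v$.

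Given vertex-disjoint subtrees of $F$, the *trace* of a contact is the set of those subtrees that it meets. Call $\phi$ a *trace bound* if, at all times, any $s$ or fewer disjoint subtrees give rise to at most $\phi(s)$ distinct non-empty traces.

**LEMMA 2.** *If $\phi$ is a trace bound, any $g$ operations can be performed deterministically in $O((g+N)\,\Phi\log^4N)$ time, where*
$$\Phi=1+\max_{s\ge1}\frac{\min\{\phi(s),N\}}{s}.$$

We describe the structure here and analyze it in the appendix. The idea is that $s$ operations break the forest into only $O(s)$ relevant pieces, and contacts with the same trace on those pieces can be handled as one. We exploit this at all time scales simultaneously.

**Epochs and Pieces.** Let $L=\lceil\log_2N\rceil$. For $0\le j\le L$, divide the operations into *$j$-epochs* of $2^j$ consecutive operations. Let $F_j$ consist of the edges that have been present since the current $j$-epoch began, and let $F_{L+1}$ have no edges. Thus $F_{j+1}\subseteq F_j$.

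A *$j$-piece* is a tree of $F_j$, and a *$j$-edge* is an edge of $F_j\setminus F_{j+1}$. A $j$-piece $Y$ with $\mu(Y)$ $j$-edges consists of $\mu(Y)+1$ pieces of level $j+1$. We store $F_j$ in Euler tour trees with the $j$-edges flagged, so that these pieces can be listed.

*Link*, *Cut* and *Probe* are said to *touch* their arguments. A $j$-piece is *active* if it has a vertex touched in the current $j$-epoch. Every $(L+1)$-piece, that is, every single vertex, is active. Two properties follow.

- **(P1)** *An active $j$-piece $Y$ consists of active $(j+1)$-pieces.* This is trivial for $j=L$, so let $j<L$. If $\mu(Y)=0$, then $Y$ is itself an active $(j+1)$-piece. Otherwise, each of its $(j+1)$-pieces contains an endpoint of a $j$-edge, and that edge was linked during the current $(j+1)$-epoch.
- **(P2)** *Within a $j$-epoch, $j$-pieces only split, no edge becomes a $j$-edge, and an active piece splits into two active pieces.*

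**Tables.** Every active piece has a *name*. Each name $x$ of level $j+1$ has a pointer $\pi(x)$. It should lead to the name of the $j$-piece containing $x$, or be nil if that piece is inactive.

The table $T_{L+1}$ has one *entry* for each vertex set that occurs as a contact. Its *key* is that set, and its *children* are those contacts. For $j\le L$, the table $T_j$ is derived from $T_{j+1}$ as follows. The *image* of a key $K$ is $\{\pi(x):x\in K\}\setminus\{\text{nil}\}$. Every non-empty image is the key of one entry of $T_j$, whose children are the entries of $T_{j+1}$ with that image. The *value* of an entry is the sum over its children.

By (P1), if the pointers are correct, then $T_j$ lists the non-empty traces on the active $j$-pieces, each with the total weight of its contacts.

Tables are search trees, and each entry keeps its children in a balanced tree with subtree sums. Each name keeps a list of the entries whose keys contain it. Attaching or detaching a child creates, destroys or changes at most one entry per level. It therefore takes $O(L\log N)$ time.

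**Scans.** To *scan* a named $j$-piece $Y$, do the following for every $(j+1)$-piece $x$ in $Y$. Detach from their parents all entries of $T_{j+1}$ whose keys contain $x$, point $\pi(x)$ to $Y$, and attach those entries again under their new images.

**Operations.**

- *Starting a $j$-epoch.* All lower levels start new epochs too. At each such level $i$, discard the names and the table $T_i$, and reset the pointers into level $i$ to nil. Add to $F_i$ the surviving edges linked in the previous $i$-epoch, and adjust the flags.
- *Inserting or removing a contact.* Attach it to, or detach it from, $T_{L+1}$.
- *Touching $v$.* For $j=L,\dots,0$: if the $j$-piece of $v$ has no name, give it a new name with a nil pointer, and scan it.
- *Probe$(v)$.* Touch $v$. Now $F_0=F$, and the tree of $v$ is the only active 0-piece. Return the value in $T_0$ (the empty sum if there is none).
- *Link$(u,v)$.* Touch $u$ and $v$, and record the edge. It enters each $F_j$ when the next $j$-epoch starts.
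- *Cut$(u,v)$.* Touch $u$ and $v$. The edge lies in $F_0,\dots,F_i$ for some $i$. Then:
  1. For $j=i,\dots,0$, split the $j$-piece $Y$ that contains the edge. One half keeps the name and the other is *renamed*. If $\mu(Y)>0$ before the split, rename a half with at most $\mu(Y)/2$ $j$-edges. If $\mu(Y)=0$, then $Y$ was also split at level $j+1$; rename the same half as there.
  2. Point each new name to the name of the piece containing it on the next lower level. No key contains a new name yet, so no table changes.
  3. For $j=i,\dots,0$, if $\mu(Y)$ was positive at level $j$, scan the renamed half.

### 4.3 Updates and Queries

We maintain a spanning forest $F$ of $H$ with [18], drawing vertices from a pool of size $N=O(n)$. We feed its links and cuts, and the contact changes, to the coverage structure. All removals caused by an update to $P$ are done before all additions. Hence every intermediate state is contained in either the old or the new graph with its contacts.

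Afterwards, we probe the $O(1)$ vertices involved in these operations, and store each result with its tree. No other tree has changed. A query finds the $O(1)$ trees of each $q\in Q$ using Lemma 1(iii), groups the points by tree, and reads the stored values.

An update thus takes $O(\tau+\Phi\log^4n)$ amortized time, including $O(\Phi\log^4n)$ additions of weights. A query takes $O(|Q|\log n)$ time and no additions. It remains to bound $\Phi$.

## 5. FULLY DYNAMIC ALGORITHMS

### 5.1 The Plane

Take $\rho=\rho'=0$ and $\lambda=1$. Subtrees of $H$ may cross one another, which can create quadratically many traces. We therefore replace $H$ by its Gabriel subgraph [12]: an edge $pq$ is kept only if the closed disk with diameter $pq$ contains no other point of $W$.

This preserves the components. If a third point $z$ lies in that disk, then $pz$ and $zq$ are shorter edges, and we can induct on the length. The rule is local, so an update still changes $O(1)$ edges.

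The new graph is plane. No edge passes through a third vertex. If two edges crossed, their endpoints would form a convex quadrilateral with an angle of at least $90^\circ$. The vertex at that angle would lie in the disk of the other edge.

A non-core point can still reach *across* one subtree to another, so the graph of overlaps need not be planar. It is nevertheless sparse.

**LEMMA 3.** *Any $s$ vertex-disjoint subtrees of the Gabriel subgraph give rise to $O(s)$ distinct traces.*

The proof is in the appendix. Hence $\Phi=O(1)$, and with $\tau=O(\log^4n)$ we obtain:

**THEOREM 1.** *For $d=2$ and constant $MinPts$, there is a deterministic fully dynamic algorithm for exact DBSCAN with $O(\log^4n)$ amortized update time that answers a C-group-by-sum query in $O(|Q|\log n)$ time.*

### 5.2 Higher Dimensions

A contact has at most $a'=a(\rho')$ vertices, so $\phi(s)=s^{a'}$ is a trace bound. Since $\min\{s^{a'},N\}/s\le N^{1-1/a'}$, we have $\Phi=O(n^{1-1/a'})$. For a regular $\rho$, choose $\rho'<\rho$ with $a(\rho')=a(\rho)$, so that $\lambda>1$. For an arbitrary $\rho$, choose $\rho'=\rho$ and $\lambda=1$. These choices prove the two parts of:

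**THEOREM 2.** *Fix $d\ge3$, $MinPts$ and $\rho\in[0,1)$, and let $a=a(\rho)$. C-group-by-sum queries can be answered in $O(|Q|\log n)$ time, without additions of weights, with the following amortized update times.*

*(i) For ρ-double-approximate DBSCAN with regular $\rho$: $O(n^{1-1/a}\log^4n)$.*

*(ii) For ρ-approximate DBSCAN, including exact DBSCAN: $O(n^{1-1/a}\log^4n+n^{1-2/(\lceil d/2\rceil+1)+\delta})$ for any $\delta>0$. Only $O(n^{1-1/a}\log^4n)$ of these steps are additions of weights.*

The bound in (ii) is $O(n^{1-1/a+\delta})$ whenever $2a\ge\lceil d/2\rceil+1$. This includes all cases with $d\le6$ and $MinPts\ge4$.

## 6. DYNAMIC HARDNESS

Throughout this section, $d\ge3$, $k\ge4$, $\rho\in[0,1)$ and $2\le a\le a(\rho)$.

### 6.1 A Stable Instance

**LEMMA 4.** *For every $M\subseteq[m]^a$, one can construct in polynomial time a set of $\Theta(m^a)$ points with the following features. It has a distinguished point $q$, and one point $s_{\mathbf v}$, called a site, for each $\mathbf v\in M$. Each pair $(i,v)\in[a]\times[m]$ has a switch, which is turned on or off by inserting or deleting $O(1)$ further points.*

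*For every setting of the switches and every sandwiched clustering, the largest cluster containing $q$ consists of:*

- *the sites $s_{\mathbf v}$ for which some switch $(i,v_i)$ is on, and*
- *other points, whose number is computable from the setting in $O(m)$ time.*

**PROOF.** We draw a system of segments and then replace it with points. Coordinates after the third are zero unless stated otherwise.

*Step 1: Wires.* Put $x(i,v)=(i-1)m+v$. Number the tuples $(v_1,\dots,v_{a-1})$ as *rows* $t=0,\dots,m^{a-1}-1$. Draw the following.

- For each $(i,v)$, a *spine* from $(x(i,v),0,0)$ to $(x(i,v),\,am^{a-1},0)$.
- For each row $t$ and each $i<a$, a *rib* from $(1,at+i,1)$ to $(am,at+i,1)$. Join it to spine $(i,v_i)$ by a vertical unit *post* at first coordinate $x(i,v_i)$.
- For each row $t$ and each $v\in[m]$, a post from $(x(a,v),at+a,0)$ to $(x(a,v),at+a,1)$.
- A *hub* from $(1,-1,0)$ to $(am,-1,0)$.
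- For each $(i,v)$, a switch from $(x(i,v),-1,0)$ to $(x(i,v),0,0)$.

*Wire* $(i,v)$ consists of its spine, the posts standing on it, and the ribs attached to those posts. The wires and the hub are pairwise disjoint. Cut everything into unit segments; there are $\Theta(m^a)$ of them.

*Step 2: Arms.* Choose unit vectors $u_1,\dots,u_a$ with pairwise distances above $1+\rho$. Consider $\mathbf v\in[m]^a$, with row $t$ and $x=x(a,v_a)$. The *terminal* $(x,at+i,1)$ lies on wire $(i,v_i)$ for each $i\in[a]$. Put $s_{\mathbf v}=(x,at+1,3/2)$, inside the open box
$$(x-\tfrac13,\,x+\tfrac13)\times(at+\tfrac23,\,at+a+\tfrac13)\times(1,2)\times(-1,1)^{d-3}.$$
These boxes are disjoint from each other and from the drawing of Step 1.

The $i$-th *arm* has three segments. It goes from $s_{\mathbf v}$ to $s_{\mathbf v}+u_i/10$, then to a bend inside the box, and then to the $i$-th terminal. We regard it as part of wire $(i,v_i)$.

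Fix all the first segments, and choose the bends one at a time. A segment from a fixed point to the bend can hit a fixed segment of another arm only if the bend lies in a certain flat of dimension at most 2. As $d\ge3$, we can avoid these flats, so that different arms meet only at $s_{\mathbf v}$. Use translates of the same arms for all $\mathbf v$.

Up to translation, the drawing has finitely many local configurations, independently of $m$. After scaling by a large constant, any two disjoint segments are therefore more than 2 apart, and the first segment of each arm is longer than 2.

*Step 3: Points.* Fix $\beta\in(1+\rho,2)$. From the first segment of each arm, erase the part at distance less than $\beta$ from $s_{\mathbf v}$, and split the remainder at distance 2. Divide every segment into a constant number of equal parts: at least $k$ of them, each of length at most $1/k$.

The dataset consists of the division points (endpoints included), the *tips* $s_{\mathbf v}+u_i$ for all $\mathbf v$ and $i$, and the sites $s_{\mathbf v}$ with $\mathbf v\in M$. The interior points of a switch are present only when it is on. Let $q$ be a point of the hub. All the choices can be made rational, so coordinates need $O(\log m)$ bits.

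*The clusters.* The following statements hold both at radius 1 and at radius $1+\rho$.

Every division point is core. So is every tip, as it is within distance 1 of the at least $k$ points on its arm between distances $\beta$ and 2. The points of one wire, tips included, are connected, and so are those of the hub. A switch that is on connects its own wire to the hub, and reaches no other wire.

Points of different wires are more than 2 apart, unless they lie on first segments at the same $s_{\mathbf v}$. In that case, for $\alpha,\alpha'\ge1$,
$$\|\alpha u_i-\alpha'u_j\|^2=(\alpha-\alpha')^2+\alpha\alpha'\|u_i-u_j\|^2>(1+\rho)^2 .$$

Finally, the ball around a site contains only the site and its $a$ tips. As $a+1<k$, the site is non-core. It joins exactly the clusters of the wires $(i,v_i)$.

Thus the exact clusterings at the two radii coincide. The unique cluster $C^*$ containing $q$ consists of the hub, the switches that are on, their wires, and the stated sites. In a sandwiched clustering, some cluster contains $C^*$, and every cluster containing $q$ is contained in $C^*$. The largest one therefore equals $C^*$. ∎

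### 6.2 Hardness on a RAM

**THEOREM 3.** *Under the $\mathrm{OuMv}_a$ hypothesis, no algorithm maintaining a sandwiched clustering has both $O(n^{1-1/a-\delta})$ amortized update time and $O(n^{1-\delta})$ amortized C-group-by-sum query time, for any $\delta>0$. This holds even for unit weights and $|Q|=1$.*

**PROOF.** Given $M$, insert the points of Lemma 4, so that $n=\Theta(m^a)$. To answer a query $U_1,\dots,U_a$, use $O(m)$ updates to turn on exactly the switches $(i,v)$ with $v\notin U_i$. Then query $Q=\{q\}$. The number of sites in the largest reported cluster is
$$|M|-|M\cap(U_1\times\dots\times U_a)|,$$
and we can recover it from the cluster size. Answering $m^a$ queries takes $O(m^{a+1})$ updates and $m^a$ C-group-by-sum queries. The total time would be $O(m^{2a-a\delta})$, contradicting the hypothesis with $\gamma=a$. ∎

With $a=a(\rho)$, this matches Theorem 2(i), and matches Theorem 2(ii) whenever $2a\ge\lceil d/2\rceil+1$. With $a=2$, the OMv conjecture alone excludes update time $O(n^{1/2-\delta})$ for every $MinPts\ge4$, given query time $O(n^{1-\delta})$.

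**Remark.** Some implementations give each non-core point to only one cluster. If it may go to the cluster of any nearby core point, then contacts are singletons and $\Phi=O(1)$. The original algorithm [8], however, gives it to the cluster discovered first. Theorem 3 applies to that rule as well when points are scanned in insertion order: insert $q$ first, so that its cluster receives all of its sites.

### 6.3 Hardness in the Semigroup Model

**THEOREM 4.** *Suppose that an algorithm in the semigroup model maintains a sandwiched clustering, with $A_{upd}$ amortized additions per update and $A_{qry}$ per query with $|Q|=1$. Then*
$$n^{1/a}A_{upd}+A_{qry}=\Omega(n/\log^an).$$

**PROOF.** Apply Lemma 4 with $M=[m]^a$, and play $m^a$ rounds. In each round, we choose signs $\sigma(i,v)\in\{-1,1\}$, turn on exactly the switches with sign $-1$, and query $q$. There are $O(m^{a+1})$ updates in total. It suffices to force $\Omega(m^{2a}/\log^am)$ additions. We may thus assume that only $O(m^{2a})$ variables exist at the start of each round.

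For a variable $z$, let $S_z\subseteq[m]^a$ be the set of sites whose symbols occur in $z$. For $S\subseteq[m]^a$, define
$$\chi(S)=\sum_{\mathbf v\in S}\ \prod_{i=1}^a\sigma(i,v_i).$$
For uniformly random signs, this is a polynomial of degree $a$ with second moment $|S|$. By hypercontractivity [22, Theorem 9.23], for non-empty $S$ and $\theta\ge(2e)^{a/2}$,
$$\Pr\big[|\chi(S)|\ge\theta\sqrt{|S|}\big]\le\exp\big(-\tfrac{a}{2e}\theta^{2/a}\big).$$
Take $\theta=c\log^{a/2}m$ for a large constant $c$. By a union bound and a Chernoff bound, for large $m$ there are signs such that:

- $|\chi(S)|\le\theta\sqrt{|S|}$ for $S=[m]^a$, and for $S=S_z$ for every existing variable $z$;
- each $U_i=\{v:\sigma(i,v)=1\}$ has at least $m/3$ elements.

Use these signs, and let $B=U_1\times\dots\times U_a$. Since $\chi(B)=|B|$,
$$|\chi([m]^a\setminus B)|\ge(m/3)^a-\theta m^{a/2}=\Omega(m^a).$$

Suppose that the round performs $h$ additions. Unfold the answer into an expression tree. Its leaves are variables from before the round, or symbols of new switch points. Each symbol occurs at most once in the answer, so no variable occurs twice in the tree. Hence there are at most $h+1$ leaves, and their sets $S_z$ partition $[m]^a\setminus B$. By Cauchy–Schwarz,
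$$\Omega(m^a)\le\sum_z|\chi(S_z)|\le\theta\sum_z\sqrt{|S_z|}\le\theta\sqrt{(h+1)\,m^a}.$$
So $h=\Omega(m^a/\log^am)$ in every round. ∎

Together with Theorem 2(ii), this determines the update cost in the semigroup model up to logarithmic factors. With truly sublinear queries, it is $\tilde\Theta(n^{1-1/a(\rho)})$ for every $d\ge3$, $MinPts\ge4$ and $\rho\in[0,1)$.

## 7. TWO WAYS AROUND THE HARDNESS

The reductions of Section 6 use both exact answers and deletions. Giving up either one restores polylogarithmic updates. The proofs of the next two theorems are in the appendix.

**THEOREM 5.** *For fixed $d$, $MinPts$ and $\rho>0$, ρ-double-approximate DBSCAN can be maintained in $\tilde O(1)$ amortized time per update so that the following holds. Given $Q$ and $\eta\in(0,1)$, a query groups $Q$ by cluster in $\tilde O(|Q|/\eta^2)$ time, and with probability at least $1-1/n$ reports all the sizes of those clusters within a factor $1\pm\eta$. Updates may depend on earlier answers.*

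**THEOREM 6.** *For fixed $d$, $MinPts$ and $\rho>0$, ρ-double-approximate DBSCAN can be maintained under insertions only in $\tilde O(1)$ amortized time, with exact C-group-by-sum queries in $\tilde O(|Q|)$ time.*

## 8. CONCLUSIONS

Adding an aggregate to the C-group-by query changes the complexity of dynamic DBSCAN. The plane remains tractable, because $s$ subtrees can overlap in only $O(s)$ ways. From three dimensions on, they can overlap in order $s^a$ ways, and this yields the exponent $1-1/a$ in both the upper and the lower bounds.

Our study is theoretical: the hidden constants are large, and we have not run experiments. On a RAM, gaps remain for the finitely many non-regular $\rho$, and for exact and ρ-approximate DBSCAN when $2a<\lceil d/2\rceil+1$. In both cases, the gap is the cost of nearest neighbor search.

## APPENDIX

### Proof of Lemma 1

**Statement (i).** As $p\in list(p)$ is non-core, $|b(p)|\le k-2$. The points of $b(p)$ lie in a ball of radius $\lambda$ and are pairwise more than $\lambda(1+\rho')$ apart. Hence $|b(p)|\le\kappa_d(\rho')$ by Section 2.

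A cell holds at most $k-1$ non-core points, so $O(1)$ non-core points lie within distance $\lambda<2$ of any cell. A cell also has one representative and takes part in $O(1)$ witness pairs. The density claims follow.

**Statement (ii).** After an update at a point $z$, evaluate $z$ if it is new. Also evaluate every point within distance 2 of $z$ whose cell holds at most $k$ points. These are $O(1)$ evaluations. Every other point either has an unchanged ball of radius $1+\rho$, or lies in a cell with at least $k$ points both before and after the update. Its label and list therefore remain valid. The labels are exact if $\lambda=1$.

So $O(1)$ points enter or leave the core set. We replace a representative only when it leaves that set, and keep each cell's core weight in a balanced tree. We recompute $b(p)$ for the $O(1)$ non-core points within distance 4 of $z$; no other $b(p)$ is affected.

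For witness pairs, we use a variant of [14, Lemma 3]. Each pair of nearby cells, at least one of which has a core point, keeps a *pending list*. A new core point of either cell joins the list. A point that leaves the core set leaves the list, and its witness pair, if any, is dropped. After each such change, repeat the following while there is no witness pair and the list is non-empty. Query the other cell with the first pending point, at radius $\ell$. Success supplies a witness pair. On failure, remove the point from the list.

Every pair at distance at most $\ell$ has a pending member. Indeed, the later of the two to become core joined the list, and its query cannot fail while the other is present. Hence a witness pair is held whenever required. Charge each failure to the point's entry into the list, and each success to the change that triggered it. This gives $O(1)$ amortized queries per update.

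Altogether, $O(1)$ contacts and witness pairs change. By (i), so do $O(1)$ vertices and edges.

**Statement (iii).** Let the core graph $G$ consist of the edges of $H$ and all core pairs within distance $\ell$. It is legal because $1\le\ell\le1+\rho$.

Each core point equals or is adjacent in $G$ to its cell's representative. For points of $W$, the same holds in $H$. If two core points in different cells are within distance $\ell$, those cells have a witness pair, so their representatives are connected in $H$. Thus the components of $G$ and $H$ correspond as stated.

If a non-core point $p$ joins a cluster, that cluster has a point of $b(p)$, which is within distance $\lambda\le1+\rho$. Conversely, a core point within distance 1 of $p$ is in $list(p)$. By maximality, it is within distance $\ell$ of a point of $b(p)$, so $p$ joins its cluster. The assignment is therefore legal.

### Proof of Lemma 2

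**Correctness.** Every step keeps $T_j$ equal to the table derived from $T_{j+1}$ through the current pointers. It suffices to check that the pointers end up correct. This is immediate when an epoch starts, as the restarted levels have no active pieces.

Suppose that touching $v$ names a $j$-piece $Y$. The $(j+1)$-pieces in $Y$ already have names, by (P1) and the top-down order, and the scan corrects their pointers. If $j>0$, then by (P1) the $(j-1)$-piece of $v$ was also inactive. The next iteration therefore corrects the pointer of $Y$.

In a cut, new names receive correct pointers in Step 2. An old name of level $j+1$ needs a new pointer only if its piece lies in the renamed half at level $j$. If $\mu(Y)>0$, Step 3 scans that half. If $\mu(Y)=0$, the only $(j+1)$-piece in that half has a new name.

Both procedures scan from the top down. Hence we also have:

- **(P3)** *During a scan at level $j$, the keys of $T_{j+1}$ are exactly the non-empty traces of the current contacts on the currently active $(j+1)$-pieces.*

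**Efficiency Outside Scans.** An operation performs $O(L)$ Euler tour operations and at most one attachment or detachment of a contact. Each linked edge enters each $F_j$ once, with $O(1)$ flag changes. Discarding names and entries is charged to their creation. These costs are within the claimed bound.

**How Often a Vertex Is Scanned.** Fix a level $j$ and a $j$-epoch $E$. By (P2), a vertex lies in a piece scanned upon activation at most once during $E$. Each other scan of its piece replaces a positive value of $\mu$ by one at most half as large, and $\mu$ never increases during $E$. Thus *each vertex lies in $O(L)$ pieces scanned at level $j$ during $E$*.

There are at most $2^j$ $j$-edges, and $O(2^j)$ scans at level $j$ during $E$. Listing the $(j+1)$-pieces for all of them therefore takes $O(2^jL\log N)$ time.

**How Many Entries Are Moved.** We construct a set $R$ of $O(2^j\Phi)$ contacts with the following property: during any scan at level $j$ in $E$, each key of $T_{j+1}$ is the current trace of some member of $R$. Members of $R$ are viewed as fixed vertex sets, whether or not they are still present.

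For $j=L$, take all contacts present at any time in $E$. There are at most $N+2^L$ of them.

For $j<L$, let $E'$ be the $(j+1)$-epoch containing $E$. Call the $(j+1)$-pieces that are active at the end of $E$ *final*. Each contains a vertex touched in $E'$, so there are at most $2^{j+2}$ of them. They are disjoint subtrees of the forest *as it was when $E'$ began*. The contacts present at that time thus have at most $\min\{\phi(2^{j+2}),N\}\le2^{j+2}\Phi$ distinct non-empty traces on the final pieces. Put one contact for each such trace into $R$. Add the at most $2^{j+1}$ contacts inserted during $E'$.

By (P2), every $(j+1)$-piece that is active at any moment of $E$ is a union of final pieces. A contact's trace on the final pieces therefore determines its trace at every moment of $E$. Together with (P3), this gives the required property.

Now consider a scan of a $j$-piece $Y$. It moves an entry only if the key contains a piece inside $Y$, and then moves it $O(1)$ times. Charge the entry to a member of $R$ having that trace. This member has a vertex in $Y$, and distinct entries are charged to distinct members. Each member has $O(1)$ vertices, each scanned $O(L)$ times. Hence $O(2^j\Phi L)$ entries are moved during $E$, at a cost of $O(L\log N)$ each.

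A $j$-epoch thus costs $O(2^j\Phi L^2\log N)$, and there are at most $g/2^j+1$ of them. Summing over $j=0,\dots,L$ gives $O((g+N)\Phi\log^4N)$.

### Proof of Lemma 3

View the subtrees $X_1,\dots,X_s$ as drawn in the plane. They are pairwise disjoint, compact and connected. Define a graph $\Gamma$ on $[s]$ by joining $i$ and $j$ when $X_i$ and $X_j$ are within distance 2. A contact has diameter at most 2, so every trace is a clique of $\Gamma$. We show that $\Gamma$ is sparse by sampling in the manner of Clarkson and Shor [4].

For an edge $ij$ of $\Gamma$, let $\sigma_{ij}$ be a shortest segment between $X_i$ and $X_j$. Its interior avoids both. Let $D_{ij}$ be the set of indices of the subtrees within distance 2 of $\sigma_{ij}$. Each of these subtrees has a vertex within distance 3 of $\sigma_{ij}$, since edges have length at most 1. By Lemma 1(i), $|D_{ij}|\le D$ for a constant $D$.

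Take any $I\subseteq[s]$, and sample each of its elements independently with probability $1/2$. *Keep* an edge $ij$ of $\Gamma[I]$ if the sampled elements of $D_{ij}$ are exactly $i$ and $j$. This happens with probability at least $2^{-D}$.

A kept segment meets no third sampled subtree. Two kept segments are disjoint, because if $\sigma_{gh}$ meets $\sigma_{ij}$, then $g,h\in D_{ij}$. Contracting the sampled subtrees shows that the kept edges form a simple planar graph, so there are at most $3|I|$ of them. Taking expectations, $\Gamma[I]$ has at most $3\cdot2^D|I|$ edges.

Every induced subgraph of $\Gamma$ thus has a vertex of degree at most $6\cdot2^D$. Removing such vertices one at a time destroys $O(1)$ cliques per step. Hence $\Gamma$ has $O(s)$ cliques.

### Proof of Theorem 5

Maintain the skeleton, with $\rho'=0$, and its spanning forest, but no coverage structure. Let $z(v)$ be the total weight of the contacts containing $v$, and store these values in Euler tour trees. Updates take $\tilde O(1)$ amortized time.

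To estimate $cov(X)$ for a tree $X$, we use the estimator of Karp, Luby and Madras [21]. Let $Z=\sum_{v\in X}z(v)$. Pick $v\in X$ with probability $z(v)/Z$, and then a contact $b\ni v$ with probability $w(b)/z(v)$. Output $Z/|b\cap X|$. This takes $O(\log n)$ time.

A contact $b$ is picked with probability $w(b)|b\cap X|/Z$, so the expected output is $cov(X)$. The output lies in $[Z/k,Z]$. By Hoeffding's inequality, the mean of $O(\eta^{-2}\log n)$ samples is within a factor $1\pm\eta$ of $cov(X)$ with probability at least $1-1/n^2$. A union bound covers the at most $n$ clusters. The structure is deterministic and each query uses fresh randomness, so adaptive updates do not affect the guarantee.

### Proof of Theorem 6

Use the skeleton with $\rho'=0$ and bucket-based near neighbor queries. Under insertions, the set of points in the buckets inspected for a point $p$ only grows. Hence core labels are never revoked, and representatives and witness pairs never disappear. Moreover, at most $k-1$ points ever appear in $list(p)$, and at most $k-1$ points of a cell are ever non-core.

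We may therefore keep a point in $W$ forever once it enters, and Lemma 1 still holds. Now $H$ only grows, so its components only merge.

Each component stores the contacts that meet it in a search tree with subtree sums. A contact change updates $O(1)$ of these trees. When two components merge, move the contacts of the one with fewer vertices into the other, skipping duplicates. A vertex is on the smaller side $O(\log n)$ times, and lies in $O(1)$ contacts each time. The amortized insertion time is thus $O(\log^2n)$, and queries are answered as in Section 4.3.
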